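# Leveled Tree Dimension and the Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leveled tree dimension of the leaves that survive percolation with parameter $p$ on the binary tree of height $n$. It is $\rho(p)n+O(\log^* n)$, where $\rho(p)$ is the rotation number of an explicit piecewise quadratic circle homeomorphism. The function $\rho$ is a devil's staircase and is rational for almost every $p$. On each step of the staircase the error term is bounded, except at the right endpoint, where its order is exactly $\log^* n$. The same results hold in every higher arity.

## 1. Binary Trees

We regard finite binary sequences as the nodes of a tree. Write $a\prec b$ if $b$ properly extends $a$, write $a\wedge b$ for their longest common initial segment, and write $a\sim b$ if they have equal length. For a leaf set $B\subseteq 2^n$, let $\check B$ consist of all initial segments of members of $B$.

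**Definition 1.1** (Walker [17]). The *leveled tree dimension* $\operatorname{LTD}(B)$ is the greatest $d$ for which some injection $2^{\le d}\to\check B$ preserves $\wedge$, and both preserves and reflects $\prec$ and $\sim$. By convention, $\operatorname{LTD}(\emptyset)=-1$.

Walker proved the sharp bound $|B|\le\sum_{i\le \operatorname{LTD}(B)}\binom ni$, which contains the Sauer–Shelah Lemma. That result concerns extremal leaf sets. We ask for the dimension of a random one.

**Definition 1.2.** Fix $\frac12<p<1$, and declare each node *open* independently with probability $p$. The *cluster* consists of the nodes all of whose initial segments are open, and $B_n$ is its $n$th level. *Survival* is the event that no $B_n$ is empty.

Almost surely on survival, $|B_n|=(2p)^{n+o(n)}$. Walker's bound and the inequality $2^{\operatorname{LTD}(B)}\le|B|$ therefore confine the limit points of $\operatorname{LTD}(B_n)/n$ to
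$$\big[H^{-1}(\log_2 2p),\ \log_2 2p\big],\tag{1.1}$$
where $H$ is the binary entropy on $[0,\frac12]$. The true limit comes from a dynamical system.

**Definition 1.3.** Let
$$f_0(x)=p(2x-x^2),\qquad f_1(x)=px^2,\qquad \theta=1-\sqrt{(1-p)/p}.$$
Put $F(x)=f_0(x)$ for $x<\theta$ and $F(x)=f_1(x)$ for $x\ge\theta$, and set
$$\rho=\rho(p)=\lim_{n\to\infty}\tfrac1n\,\big|\{i<n:F^i(\theta)\ge\theta\}\big|.$$

We will show that $\operatorname{LTD}(B_n)/n\to\rho$ (Theorem 1.9), describe the function $\rho$ (Theorem 1.10), and find the order of the error whenever $\rho$ is rational (Theorems 1.14 and 1.15). The facts we need about rotation numbers are collected in the appendix.

A *word* is a finite or infinite binary sequence. We write $|w|$ for its length, $\|w\|$ for its number of ones, and $w[i,j)$ for the block $w(i)\cdots w(j-1)$.

**Definition 1.4.** A *$w$-tree* is a subtree of height $|w|$ in which each node at distance $i<|w|$ from the subtree's root has one child if $w(i)=0$ and two children if $w(i)=1$. The word $w$ is *realized* if some $w$-tree rooted at the empty sequence has only open nodes. For $w$ of finite length $n$, put
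$$f_w=f_{w(0)}\circ\cdots\circ f_{w(n-1)},\qquad \operatorname{ex}(w)=\|w\|-\rho n.$$
We call $\operatorname{ex}(w)$ the *excess* of $w$.

The branching nodes and leaves of a $w$-tree form an embedded copy of $2^{\le\|w\|}$. Conversely, extending the leaves of an embedded copy to level $n$ produces a $w$-tree. Hence, when $B_n\neq\emptyset$,
$$\operatorname{LTD}(B_n)=\max\{\|w\|:w\in2^n\text{ is realized}\}.\tag{1.2}$$

Suppose that the nodes of level $|w|$ are marked with probability $x$, independently of each other and of all earlier levels. By induction, $f_w(x)$ is the probability that some $w$-tree at the root has open internal nodes and marked leaves. In particular, $w$ is realized with probability $f_w(p)$. By König's Lemma, an infinite word is realized exactly when all its finite prefixes are.

Realized words are essentially the signatures of Pach, Solymosi and Tardos [14], and the order-shattered sets of [2]. Finding one prescribed self-similar subtree by such a recursion is the method of Chayes, Chayes and Durrett [6] and Pakes and Dekking [15]; see also [8]. In (1.2), however, we must optimize over all words, and the best word may depend on the cluster. The same two maps describe faulty polar decoding [3].

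**Lemma 1.5.** *The following hold, with $\kappa=2$.*

1. *Both $f_0$ and $f_1$ have positive derivative on $(0,1)$. Moreover, $f_1=f_0\circ D$, where $D$ is a smooth increasing diffeomorphism of $(0,1)$ that is independent of $p$ and satisfies $D(x)<x$.*
2. *The function $D\circ f_0-f_1$ is positive on $(0,\theta)$, is negative on $(\theta,1)$, and has a simple zero at $\theta$. This zero depends continuously on $p$.*
3. *We have $f_0(x)>x$ on $(0,\theta]$ and $f_1(x)<x$ on $(0,1]$.*
4. *The function $t\mapsto\log f_j(e^t)$ is strictly concave for $j=0$ and concave for $j=1$.*
5. *Both $f_j$ are $\kappa$-Lipschitz and vanish at $0$, both $f_1(x)$ and $D(x)$ are at most $\kappa x^2$, and a $w$-tree has at most $\kappa^{|w|}$ leaves.*

*Proof.* Take $D(x)=1-\sqrt{1-x^2}$. Part (2) follows from
$$f_0(D(f_0(x)))-f_0(f_1(x))=f_1(f_0(x))-f_0(f_1(x))=2p^2x^2\big(p(1-x)^2-(1-p)\big).$$
For (3), the positive fixed point of $f_0$ is $1-(1-p)/p$, which exceeds $\theta$. The rest is immediate. ∎

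The quotient of $(0,1)$ by $D$ is a smooth circle. We may thus fix a smooth increasing diffeomorphism $\psi:(0,1)\to\mathbb R$, independent of $p$, with $\psi(D(x))=\psi(x)-1$. Put $h=\psi\circ f_0\circ\psi^{-1}$ and $c=\psi(\theta)$. In this coordinate, $f_j$ becomes $t\mapsto h(t-j)$. Our main tool is the least map above $h$ that commutes with integer translations:
$$g(t)=\sup_{j\in\mathbb Z}\big(h(t+j)-j\big).$$
Let $k(t)$ be the integer with $t-k(t)\in[c-1,c)$, and put $\xi(t)=f_0(\psi^{-1}(t-k(t)))$. The function $\xi$ has period $1$ and maps $[c-1,c)$ increasingly onto $[f_1(\theta),f_0(\theta))$.

**Lemma 1.6.** *The map $g$ is an increasing homeomorphism that agrees with $h$ on $[c-1,c]$. It satisfies $g(t+1)=g(t)+1$, $\ t<g(t)<t+1$, and $g'(c-)<g'(c+)$. Moreover,*
$$\xi(g(t))=f_{k(g(t))-k(t)}(\xi(t))=F(\xi(t)).\tag{1.3}$$
*Consequently, the limit $\rho$ exists, equals the rotation number of $g$, and lies in $(0,1)$.*

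*Proof.* By Lemma 1.5(2), the difference $h(t)-1-h(t-1)$ is positive for $t<c$ and negative for $t>c$, and its derivative at $c$ is negative. So the supremum defining $g$ is attained when $t+j\in[c-1,c]$, and
$$g'(c-)=h'(c)<h'(c-1)=g'(c+).$$
For $t\in[c-1,c]$, Lemma 1.5(3) gives $h(t)>t$ and $h(h(t)-1)<h(t)$. The latter inequality says that $h(t)<t+1$.

It follows that $j=k(g(t))-k(t)$ is $0$ or $1$. Since $\psi(\xi(t))=g(t)-k(t)$, we have $\xi(g(t))=f_0(D^j(\xi(t)))$, and $j=1$ exactly when $\xi(t)\ge\theta$. This proves (1.3). The $F$-orbit of $\xi(t)$ therefore uses $f_1$ exactly $k(g^n(t))-k(t)$ times in its first $n$ steps, which identifies $\rho$. ∎

Call an infinite word *balanced of density $d$* if each of its blocks of length $n$ has $\lfloor nd\rfloor$ or $\lceil nd\rceil$ ones, for every $n$. Such a word is periodic for rational $d$ and Sturmian otherwise. Below, $C$ denotes positive constants that may depend on fixed parameters such as $p$, but never on a word or its length.

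**Lemma 1.7.** *Every finite word satisfies*
$$\operatorname{ex}(w)\le\log_2\Big(1+\log\frac1{f_w(p)}\Big)+C.\tag{1.4}$$
*Some balanced word of density $\rho$ is realized with positive probability.*

*Proof.* We have $\psi(f_j(x))=h(\psi(x)-j)\le g(\psi(x))-j$. By induction,
$$\psi(f_w(p))+\|w\|\le g^{|w|}(\psi(p))\le\rho|w|+C.$$
Lemma 1.5(5) gives $D^j(1/(e\kappa))\le\exp(-2^j)$ for $j\geq 0$. Hence $-\psi(x)\le\log_2(1+\log(1/x))+C$ on $(0,1)$, and (1.4) follows.

Now choose $t_0\in\mathbb R$, taking it periodic modulo $1$ if $\rho$ is rational. Let $t_i=g^{-i}(t_0)$ and $w(i)=k(t_i)-k(t_{i+1})$. A block of length $n$ has $k(g^n(t))-k(t)$ ones, for some $t$ in this orbit. If $n\rho$ is an integer, then $g^n(t)-t=n\rho$. Otherwise $g^n(t)-t$ lies between $\lfloor n\rho\rfloor$ and $\lceil n\rho\rceil$. So $w$ is balanced of density $\rho$. By (1.3),
$$f_{w[0,n)}(p)\ge f_{w[0,n)}(\xi(t_n))=\xi(t_0)>0$$
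for all $n$. ∎

Balanced words are known to solve other optimization problems for pairs of maps; see Bousch and Mairesse [4], and Dance and Silander [7].

Notice that if an infinite word $w$ is realized with positive probability, then almost surely on survival $0^iw$ is realized for some $i$. Indeed, $|B_n|\to\infty$, and the children of the members of $B_n$ are the roots of independent trials.

**Definition 1.8.** A finite word $w$ is *$K$-likely* if $f_{w[0,j)}(p)\ge e^{-Kj}$ for $1\le j\le|w|$.

The probability that some $w\in2^j$ with $f_w(p)<4^{-j}$ is realized is at most $2^{-j}$. By the Borel–Cantelli Lemma, there is almost surely a $K$ such that every realized finite word is $K$-likely. For upper bounds, we may therefore fix $K$ and argue deterministically.

Given a $K$-likely word $w$, write $x_{i,j}=f_{w[i,j)}(p)$ and $\tau_{i,j}=\log(1/x_{i,j})>0$. Lemma 1.5(5) gives
$$\tau_{i,j}\ge2^{w(i)}\tau_{i+1,j}-\log\kappa\qquad(i<j).\tag{1.5}$$
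Since $\tau_{0,j}\le Kj$, this and (1.4) yield, for $j\geq 1$,
$$\tau_{i,j}\le Cj,\qquad\operatorname{ex}(w[i,j))\le\log_2j+C.\tag{1.6}$$

Recall that $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$.

**Theorem 1.9.** *Almost surely on survival,*
$$\rho n-O(1)\ \le\ \operatorname{LTD}(B_n)\ \le\ \rho n+O(\log^*n).$$

*Proof.* The lower bound follows from (1.2), Lemma 1.7 and the observation after it.

Let $M(n)\geq 0$ be the greatest excess of a $K$-likely word of length at most $n$. Choose $\tau_*\ge1$ so that $\tau-\log\kappa\ge2^{-\rho/2}\tau$ whenever $\tau\ge\tau_*$. Consider a $K$-likely word $w$ of large length $n$, and let $N=\lceil(2/\rho)\log_2n\rceil$.

If $\tau_{i,n}<\tau_*$ for some $i\le N$, then $\operatorname{ex}(w[i,n))\le C$ by (1.4). Hence $\operatorname{ex}(w)\le M(N)+C$.

Otherwise, (1.5) gives $\tau_{i,n}\ge2^{w(i)-\rho/2}\tau_{i+1,n}$ for all $i<N$, so
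$$\log_2\tau_{0,n}\ge\operatorname{ex}(w[0,N))+\rho N/2+\log_2\tau_{N,n}.$$
By (1.4), $\operatorname{ex}(w[N,n))\le\log_2\tau_{N,n}+C$. Therefore $\operatorname{ex}(w)\le\log_2(Kn)-\rho N/2+C\le C$.

We conclude that $M(n)\le M(\lceil(2/\rho)\log_2n\rceil)+C$, and thus $M(n)=O(\log^*n)$. ∎

### 1.1. Plateaus

The *plateau* of a rational number in $(0,1)$ is its preimage under $\rho$. Fractions $r/q$ will always be in lowest terms.

**Theorem 1.10.** *The function $\rho$ is a continuous nondecreasing map of $(\frac12,1)$ onto $(0,1)$. Every plateau is a compact interval of positive length, and every irrational value is taken exactly once. Lebesgue almost every $p$ lies on a plateau.*

*Proof.* The map $g$ is continuous and increasing in $p$, as recorded in (A.1) below. Hence $\rho$ is continuous and nondecreasing. By (1.1), $\rho\to0$ as $p\to\frac12$.

If $f_w(x)\ge x$ for a nonempty word $w$ and some $x>0$, then $f_{w^N}(p)\ge x$ for all $N$, and (1.4) gives $\|w\|\le\rho|w|$. When $p=1$, the map $f_0\circ f_1^j$ fixes $1$ with derivative $0$, so it exceeds the identity somewhere. This persists for $p$ near $1$, giving $\rho\ge j/(j+1)$. Hence $\rho\to1$ as $p\to1$.

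The remaining assertions follow from the jump of $g'$ at $c$ and are proved in Proposition A.1. ∎

The right endpoint of a plateau has additional structure.

**Lemma 1.11.** *Let $p$ be the right endpoint of the plateau of $r/q$. Then $F^q(\theta)=\theta$. Moreover, there are words $\alpha,\beta$ with $|\beta|<|\alpha|=q$, and numbers $0<u<s<p$, such that*
$$\operatorname{ex}(\alpha)=0,\quad\operatorname{ex}(\beta)=1/q,\quad f_\alpha(u)=u,\quad f_\alpha(s)=s,\quad f_\beta(s)=u.$$
*We have $f_\alpha'(u)>1$, and $f_\alpha^N(x)\to s$ exponentially fast for each $x\in(u,1]$.*

*Proof.* By (A.2), $g^q(t)\ge t+r$ for all $t$, with equality at some $t_*$. Suppose the orbit of $t_*$ avoids $c+\mathbb Z$. By (1.3), there is then a single word $w$, of length $q$ and with $r<q$ ones, such that $\xi\circ g^q=f_w\circ\xi$ near $t_*$. Hence $f_w(x)\ge x$ near $\xi(t_*)$, with equality at $\xi(t_*)$. This is impossible, because $\log f_w(e^t)-t$ is strictly concave by Lemma 1.5(4). So $g^q(c)=c+r$. Since $F(\theta)=\xi(c)$ and $F$ permutes the range of $\xi$, we get $F^q(\theta)=\theta$.

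List the integer translates of the orbit of $c$ in increasing order as $(t_j)_{j\in\mathbb Z}$, with $t_0=c-1$. Then $g(t_j)=t_{j+r}$, and $k=\lfloor j/q\rfloor$ on $[t_j,t_{j+1})$. Let $X_j$ be the closure of $\xi([t_j,t_{j+1}))$. This depends only on $j$ modulo $q$, and $X_0,\dots,X_{q-1}$ are consecutive intervals.

By (1.3), for each $n$ there is a word $w$ of length $n$ with
$$f_w(X_1)=X_{1+nr},\qquad\|w\|=\lfloor(1+nr)/q\rfloor.$$
Write $X_1=[u,s]$. Let $\alpha$ be this word for $n=q$, and let $\beta$ be this word for the $n\in(0,q)$ with $q\mid1+nr$. The five identities follow. The final assertions hold because $\log f_\alpha(e^t)-t$ is strictly concave and vanishes at $\log u$ and $\log s$. ∎

### 1.2. Applications

For an infinite set $S\subseteq\mathbb N$ with indicator word $w$, the branching nodes of a $w$-tree form a *strong subtree* with level set $S$. Furstenberg and Weiss [9] proved that exponentially growing binary trees contain arbitrarily tall finite strong subtrees whose levels form arithmetic progressions; see also [14]. For percolation we obtain an exact criterion for infinite ones.

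**Corollary 1.12.** *Let $0<d\le\rho(p)$. Almost surely on survival, the cluster contains a strong subtree whose level set is a translate of a balanced set of density $d$, and it contains none whose level set has upper density greater than $\rho(p)$. In particular, for $q\ge2$, some infinite progression of difference $q$ occurs as a level set if and only if $\rho(p)\ge1/q$.*

*Proof.* Choose $p'\le p$ with $\rho(p')=d$. The word that Lemma 1.7 provides at $p'$ is also realized with positive probability at $p$. The bound on upper density is Theorem 1.9. ∎

**Example 1.13.** By the corollary, $\rho\ge\frac12$ exactly when $f_0(f_1(x))\ge x$ for some $x\in(0,1]$. Maximizing $p^2x(2-px^2)$ turns this into $p^3\ge27/32$.

At the other end of this plateau, $f_0(f_1(\theta))=\theta$ by Lemma 1.11. Writing $p=1/(1+\sigma^2)$ with $\sigma>0$, this becomes $\sigma^5+3\sigma^3+\sigma^2+4\sigma=1$. Thus
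$$\operatorname{LTD}(B_n)\sim n/2\quad\text{exactly when}\quad0.9449\ldots\le p\le0.9505\ldots.$$
At the left endpoint, the interval (1.1) is $[\frac13,\,0.918\ldots]$.

### 1.3. The Error Term

By Theorem 1.10, the next result applies to almost every $p$.

**Theorem 1.14.** *If $p$ lies on a plateau and is not its right endpoint, then $\operatorname{LTD}(B_n)=\rho n+O(1)$ almost surely on survival.*

*Proof.* Fix $p'>p$ on the same plateau. Let $w$ be a word of length $n\geq 1$ that is $K$-likely at $p$ and has $\operatorname{ex}(w)\ge0$. Let $y_i$ be the probability that $w[i,n)$ is realized at $p'$, so that $y_i=(p'/p)f_{w(i)}(y_{i+1})$. By (1.4) at $p'$, it suffices to bound $y_0$ below by a positive constant.

Call $L\le n$ *good* if $y_{\lfloor L/2\rfloor}\ge x_{\lfloor L/2\rfloor,L}$. Clearly $n$ is good. We claim that if $L$ is good and exceeds a constant $L_0$, then $M=\lfloor L/2\rfloor$ is good. Granting this, some $L$ with $1\le L\le L_0$ is good, and then $y_0\ge x_{0,L}\ge e^{-KL_0}$, as required.

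To prove the claim, note that $y_M\ge x_{M,L}\geq e^{-CL}$. So (1.4) at $p'$ gives $\operatorname{ex}(w[M,n))\le C\log L$. Together with (1.6), this shows for $i\le j\le M$ that
$$\operatorname{ex}(w[i,j))=\operatorname{ex}(w)-\operatorname{ex}(w[0,i))-\operatorname{ex}(w[j,M))-\operatorname{ex}(w[M,n))\ge-C\log L.$$
Hence, for some integer $R=O(\log L)$, any $R$ consecutive letters of $w[0,M)$ include a one. By (1.5),
$$\tau_{i-R,L}-2R\log\kappa\ \ge\ 2\,(\tau_{i,L}-2R\log\kappa)\qquad(R\le i\le M).$$
Put $M'=\lfloor M/2\rfloor$. Iterating this inequality and using (1.6), we find that
$$\tau_{i,L}\le2R\log\kappa+CL\,2^{-\lfloor M'/R\rfloor}\le C\log L\qquad(M'\le i\le M).$$
If $L_0$ is large enough, it follows that
$$(x_{i,M}/x_{i,L})^{1/(M-M')}\le p'/p\qquad(M'\le i\le M).\tag{1.7}$$

Set $\lambda_i=(M-i)/(M-M')$. We prove by downward induction that $y_i\ge x_{i,L}^{1-\lambda_i}x_{i,M}^{\lambda_i}$ for $M'\le i\le M$. The case $i=M$ says that $L$ is good. For the inductive step, Lemma 1.5(4) and then (1.7) give
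$$y_i\ \ge\ \frac{p'}p\,x_{i,L}^{1-\lambda_{i+1}}x_{i,M}^{\lambda_{i+1}}\ \ge\ x_{i,L}^{1-\lambda_i}x_{i,M}^{\lambda_i}.$$
The case $i=M'$ says that $M$ is good. ∎

The excluded endpoints show that the error term of Theorem 1.9 cannot be improved. There we can insert the word $\beta$ of Lemma 1.11 into $\alpha^\infty$ again and again, at positions chosen to suit the cluster.

**Theorem 1.15.** *If $p$ is the right endpoint of a plateau, then $\operatorname{LTD}(B_n)=\rho n+\Theta(\log^*n)$ almost surely on survival.*

*Proof.* Take $\alpha,\beta,u,s$ from Lemma 1.11, and put $W=f_\alpha$. Then $\alpha^\infty$ is realized with probability $s$, and $\beta\alpha^\infty$ with probability $u$. Let $\mathcal F_j$ be generated by the states of the nodes of length less than $j$.

*Step 1: fertile nodes.* Given a node $a$, mark its descendants at distance $Nq$ independently with probability $u$. Let $\pi_N(a)$ be the probability, given $\mathcal F_{|a|+Nq}$, that some $\alpha^N$-tree rooted at $a$ has open internal nodes and marked leaves. Since $W(u)=u$, the sequence $\pi_N=\pi_N(a)$ is a bounded martingale with mean $u$. Call its limit $\pi_\infty$.

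We show that $\pi_\infty$ is not almost surely in $\{0,1\}$, using the two-copy method of Aldous and Bandyopadhyay [1]; compare also [10]. Take two independent markings, red and blue, and give $a$ a color if it has a tree as above with leaves of that color. The probability that $a$ is only red, and likewise only blue, is
$$d_N=\mathbb E\,\pi_N(1-\pi_N)>0.$$
To compute $d_{N+1}$, consider the descendants of $a$ at distance $q$. With probability $1-O(d_N^2)$, at most one of them has exactly one color. In that case, $a$ is only red precisely when one of them is only red and is pivotal. Russo's formula therefore gives
$$d_{N+1}=W'(u)\,d_N+O(d_N^2).$$
As $W'(u)>1$, the limit $\mathbb E\,\pi_\infty(1-\pi_\infty)$ of $d_N$ is not zero.

It follows that $\mathbb P(\pi_\infty>0)>\mathbb E\pi_\infty=u$. A nonnegative martingale stays at zero once it arrives there, so for some $\varepsilon\in(0,1)$,
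$$y:=\mathbb P\big(\inf\nolimits_N\pi_N\ge\varepsilon\big)>u.$$
Call $a$ *fertile* if $\inf_N\pi_N(a)\ge\varepsilon$. A fertile node is the root of an open $\alpha^\infty$-tree.

*Step 2: one insertion.* Let $z$ be a word of large length $L$. We claim that the following fails with probability at most $4\cdot8^{-L}$:

$(*)$ if $z\alpha^\infty$ is realized, then so is $z\alpha^N\beta\alpha^\infty$ for some $N\le\exp\exp\exp(CL)$.

Let $z'=z\alpha^{C_1L}$, with $C_1$ a large integer constant, and let $L'=|z'|$. Let $E$ be the event that some $z'$-tree at the root has open internal nodes and fertile leaves. On $E$, the word $z\alpha^\infty$ is realized. So the probability that this word is realized while $E$ fails is
$$f_z(s)-f_z(W^{C_1L}(y))\le\kappa^L\,|s-W^{C_1L}(y)|\le8^{-L}.$$

For $N\ge L'$, let $E_N$ be the event that $z'\alpha^N\beta\alpha^\infty$ is realized. Let $E_N'\supseteq E_N$ be the event that $z'\alpha^N\beta\alpha^{C_2N}$ is realized. For a large integer constant $C_2$,
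$$\mathbb P(E_N'\setminus E_N)\le\kappa^{L'+(N+1)q}\,\big(W^{C_2N}(p)-s\big)\le8^{-N}.$$

Given $\mathcal F_{L'+Nq}$, the nodes $a$ of level $L'$ are roots of open $\alpha^N\beta\alpha^\infty$-trees independently, with probabilities $\pi_N(a)$. Hence, almost surely on $E$,
$$\mathbb P(E_N'\mid\mathcal F_{L'+Nq})\ge\delta:=\varepsilon^{\kappa^{L'}}.\tag{1.8}$$
Put $N_j=(C_2+2)^jL'$, so that $E'_{N_j}\in\mathcal F_{L'+N_{j+1}q}$. Let $H_j\in\mathcal F_{L'+N_jq}$ be the event that (1.8) holds for $N=N_j$. With $J=\lceil3L/\delta\rceil$, successive conditioning gives
$$\mathbb P\Big(E\setminus\bigcup_{j<J}E'_{N_j}\Big)\le\mathbb P\Big(\bigcap_{j<J}(H_j\setminus E'_{N_j})\Big)\le(1-\delta)^J\le8^{-L}.$$
Finally, $\sum_j8^{-N_j}\le2\cdot8^{-L}$ and $C_1L+N_J\le\exp\exp\exp(CL)$. This proves the claim.

*Step 3: iteration.* There are $2^L$ words of length $L$. By the Borel–Cantelli Lemma, $(*)$ almost surely holds for all sufficiently long $z$. Almost surely on survival, some $0^i\alpha^\infty$ is realized. Start from a long prefix $z_0=0^i\alpha^N$ and apply $(*)$ repeatedly. We obtain realized words $z_0\prec z_1\prec\cdots$, each formed from the last by appending copies of $\alpha$ and one copy of $\beta$, with
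$$|z_{j+1}|\le\exp\exp\exp(C|z_j|).$$
The first $n$ letters of their union contain at least $\frac14\log^*n-O(1)$ of the inserted copies of $\beta$. They thus form a realized word of excess at least $\frac1{4q}\log^*n-O(1)$. Theorem 1.9 supplies the upper bound. ∎

We do not know for which irrational values of $\rho$ the error is bounded. Nor do we know whether Walker's unleveled tree dimension also produces a staircase. That invariant is the Horton–Strahler number, which is studied for critical random trees in [5].

## 2. Higher-Arity Trees

Fix $m\ge\ell\ge2$. For $B\subseteq m^n$, Walker's dimension $\operatorname{LTD}_\ell(B)$ is obtained from Definition 1.1 by embedding $\ell^{\le d}$ instead of $2^{\le d}$. Define $B_n\subseteq m^n$ by percolation as before, and let the branching nodes of a $w$-tree have $\ell$ children. Then (1.2) and the probabilistic meaning of $f_w$ remain valid with $f_j=pP_j$, where
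$$P_0(x)=1-(1-x)^m,\qquad P_1(x)=\sum_{i=\ell}^m\binom mi x^i(1-x)^{m-i}.$$

**Definition 2.1.** Let $p_c=\min_{0<x\le1}x/P_1(x)$.

Markov's inequality gives $\ell/m\le p_c\le1$. This is the classical threshold for a complete $\ell$-ary subtree [6, 15]. If $p\ge p_c$, then $f_1(x)\ge x$ for some $x>0$, so $\operatorname{LTD}_\ell(B_n)=n-O(1)$ almost surely on survival. We treat all the remaining supercritical parameters.

**Lemma 2.2.** *If $1/m<p<p_c$, then $f_0\circ f_1$ and $f_1\circ f_0$ agree at exactly one point $\theta\in(0,1)$. Lemma 1.5 holds with this $\theta$ and $\kappa=m^2$.*

*Proof.* Put $D=P_0^{-1}\circ P_1$ and $b=\binom{m-1}{\ell-1}$. We have
$$P_0'(x)=m(1-x)^{m-1},\qquad P_1'(x)=mb\,x^{\ell-1}(1-x)^{m-\ell}.$$
Both derivatives are at most $m$. Also $P_1<P_0$ on $(0,1)$, and $D(x)\le P_1(x)\le\binom m2x^2$. This gives (1) and (5).

For (4), the reciprocal of the derivative of $\log P_j(e^t)$, evaluated at $x=e^t$, is
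$$\frac{P_j(x)}{xP_j'(x)}=\int_0^1v^{i-1}\Big(\frac{1-vx}{1-x}\Big)^{m-i}dv,$$
where $i=1$ if $j=0$ and $i=\ell$ if $j=1$. This is nondecreasing in $x$, and strictly increasing when $j=0$.

For (2), substitute $y=P_0(x)$ and put $U=P_1\circ P_0^{-1}$. The function in question becomes $\Delta(y)=D(py)-pU(y)$. The negative binomial distribution gives
$$1-P_1(x)=(1-x)^{m-\ell+1}Q(x),\qquad Q(x)=\sum_{i<\ell}\binom{m-\ell+i}ix^i.$$
Differentiating, we obtain
$$U'(y)=b\big((1-y)^{-1/m}-1\big)^{\ell-1},\qquad D'(x)=b\,x^{\ell-1}(1-x)^{-(\ell-1)/m}Q(x)^{-(m-1)/m}.$$
Therefore
$$\frac{U'(y)}{D'(py)}=\left[\frac{1-(1-y)^{1/m}}{py}\cdot\Big(\frac{1-py}{1-y}\Big)^{1/m}\right]^{\ell-1}Q(py)^{(m-1)/m}.$$
Each factor is strictly increasing in $y$, and the ratio runs from $(mp)^{1-\ell}<1$ to $\infty$. So $\Delta'$ is positive before a single turning point and negative after it. Since $\Delta(0)=0$ and $\Delta(1)=D(p)-p<0$, the function $\Delta$ has exactly one zero in $(0,1)$, and it is simple. It depends continuously on $p$ by the implicit function theorem. This proves (2), and applying $f_0$ gives the first assertion of the lemma.

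For (3), $f_1(x)<x$ because $p<p_c$. The concave map $f_0$ has a unique fixed point $x_*\in(0,1)$ and exceeds the identity on $(0,x_*)$. Hence
$$D(f_0(x_*))=D(x_*)<f_0(D(x_*))=f_1(x_*),$$
and so $\theta<x_*$. ∎

Define $F$ and $\rho$ from these $f_0$, $f_1$ and $\theta$ as in Definition 1.3.

**Theorem 2.3.** *The function $\rho$ maps $(1/m,p_c)$ onto $(0,1)$ and has all the other properties stated in Theorem 1.10. For each $p$ in this interval, almost surely on survival,*
$$-O(1)\le\operatorname{LTD}_\ell(B_n)-\rho(p)n\le O(\log^*n).$$
*The difference is $\Theta(\log^*n)$ at the right endpoint of each plateau and is bounded at its other points.*

*Proof.* The proofs in Section 1 use the maps $f_j=pP_j$ only through Lemma 1.5, except when finding the limits of $\rho$ at the ends of the parameter interval. We check these two limits.

The inequality $\ell^{\operatorname{LTD}_\ell(B_n)}\le|B_n|$ gives $\rho\le\log_\ell(mp)$, so $\rho\to0$ as $p\to1/m$.

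At $p=p_c$, the map $f_1$ has a fixed point $x\in(0,1]$. If $x<1$, then $f_0(f_1^j(x))=f_0(x)>f_1(x)=x$. If $x=1$, then $p_c=1$, and $f_0\circ f_1^j$ fixes $1$ with derivative $0$. In either case, $f_0\circ f_1^j$ exceeds the identity somewhere for all $p$ close to $p_c$. As in Theorem 1.10, it follows that $\rho\to1$. ∎

## Appendix. Rotation Numbers

Let $g$ be an increasing homeomorphism of $\mathbb R$ with $g(t+1)=g(t)+1$. Its *rotation number* is $\rho=\lim g^n(t)/n$. We use the following standard facts; see [11, Section 11.1].

- The rotation number is nondecreasing in $g$ and continuous under uniform convergence, and $|g^n(t)-t-n\rho|\le1$.
- For integers $r$ and $q\geq1$, if $g^q(t)\ge t+r$ for some $t$, then $\rho\ge r/q$. The same holds with both inequalities reversed.
- If $\rho=r/q$ in lowest terms, then $g^q(t)=t+r$ for some $t$. The integer translates of the orbit of any such $t$ form an increasing sequence $(t_j)_{j\in\mathbb Z}$ with $t_{j+q}=t_j+1$ and $g(t_j)=t_{j+r}$.

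Write $g_p$ for the map of Lemma 1.6, in any arity, and restrict $p$ to a compact interval. The supremum defining $g_p$ then involves $h$ only on a fixed compact set, where $\partial h/\partial p$ lies between positive constants. Thus
$$g_{p'}(t)-g_p(t)\asymp p'-p\qquad(p<p'),\tag{A.1}$$
where $\asymp$ denotes equality up to constant factors depending only on the parameter interval. By compactness, $\log g_p'$ is also uniformly Lipschitz between consecutive points of $c+\mathbb Z$, and it jumps upward at each of them by at least a constant $\sigma>0$. Its variation over a period is uniformly bounded.

If $[p_1,p_2]$ is the plateau of $r/q$, then
$$g_{p_1}^q(t)\le t+r\le g_{p_2}^q(t)\quad\text{for all }t,\tag{A.2}$$
since a violation would persist for parameters just outside the plateau.

That a break in the derivative makes rational rotation numbers typical was discovered by Khanin and Vul [12]; see also Khmelev [13]. The density-point strategy is familiar from Świątek [16]. We include a proof for our family, in which the break point moves with the parameter.

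**Proposition A.1.** *Every plateau has positive length. The set of $p$ with irrational $\rho(p)$ is null, and $\rho$ is injective on it.*

*Proof.* Let the plateau $[p_1,p_2]$ of $r/q$ lie in our compact interval, and put $G=g_{p_1}$. Take a periodic sequence $(t_j)$ for $G$ as above, and set
$$I_j=[t_j,t_{j+1}],\qquad\Lambda=\Big(\sum_{0\le j<q}|I_j|^{-1}\Big)^{-1}.$$

The first $q$ images of $I_j\cup I_{j+1}$ cover the circle twice. So, for $i\le q$, the oscillation of $\log(G^i)'$ on $I_j\cup I_{j+1}$ is bounded. It follows that $(G^i)'\asymp|I_{j+ir}|/|I_j|$ on $I_j$, and that the ratios $|I_{j+1}|/|I_j|$ are comparable to one another. Their product over a period is $1$, so $|I_{j+1}|\asymp|I_j|$.

We claim that whenever $G^q(t)-r$ and $g_p^q(t)-r$ both lie in $I_j$,
$$|g_p^q(t)-G^q(t)|\asymp|p-p_1|\,|I_j|/\Lambda.\tag{A.3}$$
The points $v_i=G^{q-i}(g_p^i(t))$, for $0\le i\le q$, are monotone in $i$, so they all lie in $I_j+r$. The points $v_i$ and $v_{i+1}$ are the images under $G^{q-i-1}$ of two points of $I_{j+(i+1)r}$, and by (A.1) those two points are at distance $\asymp|p-p_1|$. Hence
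$$|v_{i+1}-v_i|\asymp|p-p_1|\,|I_j|/|I_{j+(i+1)r}|.$$
Summing over $i<q$ gives (A.3).

*The plateau has length at least $\Lambda/C$.* By (A.2), each $t$ satisfies $g_p^q(t)=t+r$ for some $p\in[p_1,p_2]$. So (A.3) gives
$$|G^q(t)-t-r|\le C(p_2-p_1)|I_j|/\Lambda\qquad(t\in I_j).\tag{A.4}$$
Let $I_j$ contain the break point $c$ of $G$, and let $\lambda=\eta|I_j|$ for a small constant $\eta$. The first $q$ images of $[c-\lambda,c+\lambda]$ have total length $O(\eta)$, and all jumps of $\log G'$ are upward. For small enough $\eta$, every value of $\log(G^q)'$ on $(c,c+\lambda)$ thus exceeds every value on $(c-\lambda,c)$ by at least $\sigma/2$. Hence
$$G^q(c+\lambda)-G^q(c)\ \ge\ e^{\sigma/2}\big(G^q(c)-G^q(c-\lambda)\big).$$
By (A.4), both differences equal $\lambda+O((p_2-p_1)|I_j|/\Lambda)$. Therefore $p_2-p_1\ge\Lambda/C>0$.

*Nearby rotation numbers occur within $C\Lambda$.* Suppose that $p_0$ lies in our compact interval and $r/q-q^{-2}<\rho(p_0)<r/q$. If $g_{p_0}^q(t_j)-r\le t_{j-1}$ for every $j$, then $q$ iterations would give $\rho(p_0)\le r/q-q^{-2}$. So $g_{p_0}^q(t_j)-r\in I_{j-1}$ for some $j$, and (A.3) yields $p_1-p_0\le C\Lambda$. Combining the two estimates,
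$$p_2-p_0\le C(p_2-p_1).$$

Now let $\rho(p_0)$ be irrational, and work in an interval $[p_0,p_*]$ with $\rho(p_*)>\rho(p_0)$. Infinitely many continued fraction convergents of $\rho(p_0)$ satisfy the conditions above. Their plateaus are disjoint, so their lengths tend to $0$. By the last inequality, they approach $p_0$, and each fills a fixed proportion of the corresponding interval $[p_0,p_2]$. Thus $p_0$ is not a density point of the set of parameters with irrational rotation number. That set is null by the Lebesgue density theorem. The same plateaus show that $\rho(p)>\rho(p_0)$ for every $p>p_0$, which proves injectivity. ∎
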